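# Distributed Lag Inference in the Generalized Dynamic Factor Model with Weak Factors of Any Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gersing (2024) estimates the dynamic common component of an $n\times T$ panel by regression on $r$ static principal components and $p$ of their lags. His limit theory requires a bounded matrix $\Lambda^w$ of lagged loadings, non-collinear lagged factors, and $\sqrt n/T+\sqrt T/n\to0$. We remove the last two conditions and weaken the first to $\|\Lambda^w\|^2=o(n)$. In this range the plain regression can have an error of exact order $n^{-\gamma}$ for any $\gamma\in(0,1/2)$. We show that a suitably tuned prefiltered regression on $(r+1)p$ lags is asymptotically normal at rate $\min(\sqrt n,\sqrt T)$, however slowly $\|\Lambda^w\|^2/n$ vanishes. The variance added by the extra lags is unavoidable. For Gaussian panels with $T=O(n)$, the asymptotic minimax law of the summed squared error is a shifted chi-square with $r(kp+1)$ degrees of freedom, where $k$ rises in steps from $1$ to $r+1$ as the lags gain strength. Our estimator attains this law.

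## 1 Introduction

The Generalized Dynamic Factor Model (GDFM) of Forni et al. (2000) splits a large zero-mean panel $(y_{it})$ into a dynamic common component $\chi_{it}$, driven by $q$ shocks, and an idiosyncratic component $\xi_{it}$. Gersing (2024) studies its distributed lag form

$$
y_{it}=\chi_{it}+\xi_{it},\qquad \chi_{it}=\sum_{h=0}^p\beta_{ih}F_{t-h}=\beta_ix_t,\qquad x_t=(F_t',\dots,F_{t-p}')'. \tag{1}
$$

Here $p\ge1$, and $F_t$ holds $r$ pervasive static factors with $\mathbb E F_tF_t'=I_r$. Stack the rows $\beta_i$, $i\le n$, into $B=(B_0,\dots,B_p)$ and put

$$
\Lambda=\mathbb E[\chi_tF_t'],\qquad \Lambda^w=(B_1,\dots,B_p).
$$

The canonical decomposition of Gersing et al. (2026) is then

$$
y_{it}=C_{it}+e^\chi_{it}+\xi_{it},\qquad C_{it}=\Lambda_iF_t. \tag{2}
$$

The weak common component $e^\chi_{it}$ loads, through $\Lambda^w$, on the part of the lagged factors that is orthogonal to $F_t$. We write $e_{it}=e^\chi_{it}+\xi_{it}$.

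Gersing regresses $y_{it}$ on the first $r$ principal components and $p$ of their lags. Extending Bai and Ng (2006), he obtains asymptotic normality for the estimates of $\chi_{it}$ and $e^\chi_{it}$. Three of his hypotheses restrict the scope of this result:

1. The lags have bounded strength: $\|\Lambda^w\|=O(1)$ and $\|\Lambda'\Lambda^w\|=O(1)$.
2. The matrix $\Gamma_x=\mathbb Ex_tx_t'$ is non-singular. For ARMA factors with $q<r$, a main motivation for (1), this fails for all large $p$.
3. The dimensions satisfy $\sqrt n/T\to0$ and $\sqrt T/n\to0$.

He leaves aside rate-weak factors, with $\|\Lambda^w\|^2\asymp n^\alpha$ and $0<\alpha<1$, and suggests absorbing them into $C_{it}$. For factors extracted in this way, Bai and Ng (2023) prove asymptotic normality when $\alpha>1/2$. Choi and Yuan (2024) and Fan et al. (2024) reach weaker factors. For a series with a non-vanishing loading on such a factor, however, the rate drops to $\min(n^{\alpha/2},\sqrt T)$. Factors of bounded strength are not recovered at all (Onatski, 2012). Spectral estimators (Forni et al., 2017; Barigozzi et al., 2024; Gersing et al., 2026) cover infinite-dimensional factor spaces, which we do not consider, but they rest on nonparametric spectral density estimates.

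We keep $r$ principal components and assume only $\|\Lambda^w\|^2=o(n)$. For a fixed non-singular $\Gamma_x$, this says precisely that the largest eigenvalue of the covariance matrix of $e_t$ is $o(n)$. We make three contributions.

First, we construct a time-domain estimator of $\chi_{it}$ that is asymptotically normal at rate $\min(\sqrt n,\sqrt T)$ without any of hypotheses 1–3 (Theorem 2). It uses at most $(r+1)p$ lags. It needs neither $q$ nor the number of weak factors, only a vanishing upper bound on their relative strength.

Second, we obtain the corresponding result for the weak common component (Theorem 3).

Third, we determine the exact asymptotic minimax error in Gaussian panels (Theorem 4). Gersing's estimator is optimal under hypothesis 1. Near the other end of the range, every estimator must pay the equivalent of $r^2p$ additional regressors, and ours pays exactly that.

Several tools are classical. Rational lags and instrumental variables for distributed lags go back to Jorgenson (1966) and Liviatan (1963). Our choice of regressors is a block version of the selection of basis rows behind echelon forms (Hannan and Deistler, 2012), and the last step is a one-step correction in Le Cam's sense. The analysis of principal components starts from the eigenvector identity used by Bai (2003), whose limit theorem for the static common component also leaves $n/T$ unrestricted.

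Section 2 explains the representation behind the estimator. Section 3 gives the estimator and its limit theory, and Section 4 treats optimality. Proofs are in the Appendix.

## 2 Representation Theory: Contaminated and Collinear Factors

Write $\|\cdot\|$ for the Euclidean or spectral norm, and define

$$
\kappa=\frac{\|\Lambda'\Lambda^w\|+\|\Lambda^w\|^2}{n},\qquad \delta=n^{-1/2}+T^{-1/2}.
$$

Hypothesis 1 says that $\kappa=O(1/n)$. With bounded rows $\beta_i$, our condition $\|\Lambda^w\|^2=o(n)$ is equivalent to $\kappa\to0$.

Principal components are cross-sectional averages, so they pick up some of the lags. Up to noise and a change of basis, they estimate $G_t=A(L)F_t$, where $L$ is the lag operator and $A(L)=I_r+A_1L+\dots+A_pL^p$ has coefficients $A_h$ of order $\kappa$. Thus $\chi_{it}=\beta_i(L)A(L)^{-1}G_t$ is in general an infinite distributed lag of what is estimated.

**Example 1.** Let $r=p=1$, let all $F_t$ and $\xi_{jt}$ be independent standard normal, and set

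$$
y_{jt}=F_t+j^{-\gamma}F_{t-1}+\xi_{jt},\qquad 0<\gamma<1/2.
$$

Then $\|\Lambda^w\|^2\asymp n^{1-2\gamma}$ and $\kappa\sim n^{-\gamma}/(1-\gamma)$. The first principal component is close to $F_t+\kappa F_{t-1}$.

Truncating the infinite lag after $kp$ terms leaves an error $O(\kappa^k)$. No fixed $k$ makes this bound negligible when $\kappa$ decays logarithmically. We therefore use the exact identity

$$
\det A(L)\,\chi_{it}=\beta_i(L)\operatorname{adj}A(L)\,G_t. \tag{3}
$$

Both filters in (3) have degree at most $rp$, and $\det A(L)$ is close to one. Their coefficients need not be identified from $(\chi_{it},G_t)$, and our argument does not require that they be.

**Example 2.** Gersing (2024, Section 2) considers $F_t=((1-3L)\varepsilon_t,(1-2L)\varepsilon_t)'$ with scalar white noise $\varepsilon_t$. Already for $p=1$, the $4\times4$ matrix $\Gamma_x$ has rank three.

To handle collinearity, let $\Sigma_j$ be the residual covariance of $F_{t-j}$ after linear projection on $F_t,\dots,F_{t-j+1}$. Let the columns of $E_j$ be an orthonormal basis of the range of $\Sigma_j$, with $\Sigma_0=E_0=I_r$. Put

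$$
z_t^{(j)}=(F_t'E_0,\dots,F_{t-j}'E_j)'=:\mathcal E^{(j)}(L)F_t. \tag{4}
$$

By induction, the entries of $z_t^{(j)}$ form a basis of the span of $F_t,\dots,F_{t-j}$. The order matters: each discarded direction is a combination of retained directions at the same or shorter lags.

Fix $k\in\{1,\dots,r+1\}$, and set $m=kp$, $z_t=z_t^{(m)}$ and $\Gamma_z=\mathbb Ez_tz_t'$. There is a unique $\theta_i$ with $\chi_{it}=\theta_iz_t$. The filter $b_i(L)=\theta_i\mathcal E^{(m)}(L)$ has degree at most $p$. Its coefficient row $b_i=(b_{i0},\dots,b_{ip})$ equals $\beta_i$ when $\Gamma_x$ is non-singular.

## 3 Estimation

We observe $y_s\in\mathbb R^n$ for $1-m\le s\le T$. For time series $u,w$, write

$$
\langle u,w\rangle=\frac1T\sum_{s=1}^Tu_sw_s',\qquad \|u\|_T^2=\operatorname{tr}\langle u,u\rangle.
$$

The symbols $y_i,\chi_i,\xi_i,e_i$ denote the time series of unit $i$. The norm of a lag polynomial is the Euclidean norm of all its coefficients.

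Let the diagonal matrix $\hat M$ contain the $r$ largest eigenvalues of $\langle y,y\rangle$, and let the rows of $\hat P$ be corresponding orthonormal eigenvectors. The normalized principal components are $\hat W_s=\hat{\mathcal K}y_s$, with $\hat{\mathcal K}=\hat M^{-1/2}\hat P$. Choose a deterministic tuning sequence $\tau$ with

$$
\tau\to0,\qquad (\kappa+\delta)/\tau\to0. \tag{5}
$$

For instance, $\tau=1/\log\min(n,T)$ works whenever $\|\Lambda^w\|^2=o(n/\log^2n)$.

**Step 1 (selection).** Start with $\hat E_0=I_r$ and $\hat z^{(0)}=\hat W$. For $j=1,\dots,m$, regress $L^j\hat W$ on $\hat z^{(j-1)}$, and let $\hat\Sigma_j$ be the second moment matrix of the residuals. Let $\hat E_j$ be an orthonormal basis for the span of its eigenvectors with eigenvalue above $\tau$. Append $\hat E_j'L^j\hat W$ to obtain $\hat z^{(j)}=\hat{\mathcal E}^{(j)}(L)\hat W$. Denote by $\Pi$ and $\Pi^\circ$ the least squares projections on $\hat z=\hat z^{(m)}$ and on $\hat z^{(m-p)}$.

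**Step 2 (prefilter).** Consider scalar polynomials $a(L)$ with $a(0)=1$ and $1\times r$ polynomials $c(L)$, both of degree at most $m-p$. Let $(\hat a,\hat c)$ be any measurable solution of the convex problem

$$
\min\big\|(\Pi-\Pi^\circ)\{a(L)y_i-c(L)\hat W\}\big\|_T
\quad\text{subject to}\quad \|a-1\|^2+\|c\|^2\le\tau^2. \tag{6}
$$

In line with (3), this step seeks a filter that makes the last $p$ lags redundant. The term $c(L)$ gives limited access to the directions discarded in Step 1.

**Step 3 (regression and inversion).** With $\hat\chi_{is}=0$ for $s\le0$, solve recursively

$$
\hat a(L)\hat\chi_{is}=\hat c(L)\hat W_s+\big[\Pi\{\hat a(L)y_i-\hat c(L)\hat W\}\big]_s,\qquad s=1,\dots,T. \tag{7}
$$

For $k=1$ this reduces to $\hat\chi_i=\Pi y_i$. If nothing is discarded, that is Gersing's estimator, up to the handling of the first $p$ observations.

### 3.1 Consistency

Limits are taken along any sequence with $n,T\to\infty$. The integers $r$ and $p$ are fixed and given, and $p$ may exceed the true lag order. The model may change along the sequence, but the constants $c_0,\mathcal B>0$ do not. The unit $i$ is fixed. The date $t$ is any deterministic sequence with $\log T\le t\le T$; for $k=1$, any $1\le t\le T$ is allowed. Condition (5) is maintained throughout.

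**Assumption A1 (Factors and Loadings).** *Model (1) holds with $(F_s)$ weakly stationary and orthogonal to $(\xi_s)$ at all leads and lags. Moreover:*

- *(i) the non-zero eigenvalues of $\Sigma_1,\dots,\Sigma_m$ are at least $c_0$;*
- *(ii) $\Gamma_\Lambda:=\Lambda'\Lambda/n\ge c_0I_r$ and $\max_j\|\beta_j\|\le\mathcal B$;*
- *(iii) $\sup_s\|\mathbb E\xi_s\xi_s'\|\le\mathcal B$;*
- *(iv) $\|\Lambda^w\|^2=o(n)$.*

Part (i) holds automatically if the law of $(F_s)$ does not depend on $(n,T)$.

**Assumption A2 (Sample Covariances).** *For all fixed $h,l\ge0$:*

- *(i) $\langle L^hF,L^lF\rangle-\mathbb EF_{s-h}F_{s-l}'=O_P(T^{-1/2})$;*
- *(ii) $\max_{j\le n}\mathbb E\|\langle L^hF,L^l\xi_j\rangle\|^2=O(T^{-1})$;*
- *(iii) $\|\langle\xi,\xi\rangle\|=o_P(n)$.*

Both assumptions follow from Assumptions E1 and E2 of Gersing (2024). Put

$$
\kappa_k=\kappa^k\quad\text{for }k\le r,\qquad \kappa_{r+1}=0.
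$$

**Theorem 1 (Consistency).** *Under A1 and A2,*

$$
|\hat\chi_{it}-\chi_{it}|+\|\hat\chi_i-\chi_i\|_T=O_P(\delta+\kappa_k).
$$

For the plain regression, the term $\kappa$ is really present.

**Proposition 1 (Error of the Plain Regression).** *In Example 1 with $T=n$ and $k=1$,*

$$
(1-\gamma)\,n^\gamma(\hat\chi_{1t}-\chi_{1t})=F_{t-2}+o_P(1).
$$

Intervals of length $O_P(\delta)$ around that estimator therefore have coverage tending to zero.

### 3.2 Asymptotic Normality

Define $\eta_s=n^{-1/2}\Gamma_\Lambda^{-1}\Lambda'\xi_s$ and $\omega_s=n^{-1}\langle x,\xi\rangle\xi_s$.

**Assumption A3 (Idiosyncratic Dependence).**

- *(i) For fixed $h,l\ge0$, both $\langle L^h\eta,L^lF\rangle$ and $\langle L^h\eta,\xi_i\rangle$ are $o_P(1)$.*
- *(ii) $\max_{1-m\le s\le T}\mathbb E\|\omega_s\|=o(\delta)$.*

**Assumption A4 (Central Limit Theorem).** *The vectors*

$$
\sqrt T\big(\langle\xi_i,z\rangle,\langle e_i,F\rangle\big)',\qquad (\eta_t',\dots,\eta_{t-p}')',\qquad z_t
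$$

*converge jointly in law to three independent vectors. The first two limits are $\mathcal N(0,\Omega)$ and $\mathcal N(0,\Theta)$.*

A3 consists of weak forms of bounds that Gersing assumes in E2 or derives from E4. A4 is his E3 for the regressors $z_t$, with the asymptotic independence used in his proofs made explicit. Let $\Omega_{11}$ be the block of $\Omega$ belonging to $\langle\xi_i,z\rangle$.

We call a variance $\sigma^2$ *non-degenerate* if $\delta/\sigma=O_P(1)$. This is needed to divide a remainder $o_P(\delta)$ by $\sigma$, and Gersing's proofs use it implicitly. For the variance $U_{it}/T+V_{it}/n$ below, it holds if $1/U_{it}$ and $1/V_{it}$ are bounded in probability.

**Theorem 2 (Asymptotic Normality of the Dynamic Common Component).** *Let A1–A3 hold. Take $k=r+1$, or any $k\le r$ with $\kappa^k=o(\delta)$. Put*

$$
\ell_s=\langle\xi_i,z\rangle\Gamma_z^{-1}z_s+n^{-1/2}b_i(L)\eta_s.
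$$

*Then*

$$
|\hat\chi_{it}-\chi_{it}-\ell_t|+\|\hat\chi_i-\chi_i-\ell\|_T=o_P(\delta). \tag{8}
$$

*If A4 also holds, set $U_{it}=z_t'\Gamma_z^{-1}\Omega_{11}\Gamma_z^{-1}z_t$ and $V_{it}=b_i\Theta b_i'$. Provided the variance is non-degenerate,*

$$
\frac{\hat\chi_{it}-\chi_{it}}{\sqrt{U_{it}/T+V_{it}/n}}\Rightarrow\mathcal N(0,1).
$$

With $k=r+1$, there is no condition on the speed at which $\kappa$ vanishes, on the rank of $\Gamma_x$, or on the relative size of $n$ and $T$.

With $k=1$ and $\Gamma_x>0$, we recover the estimator and variance of Gersing's Theorem 2 under fewer conditions. His rate restrictions and his assumption that $\Gamma_\Lambda$ has distinct eigenvalues are not needed. For a fixed sequence of loadings with $\sum_j\|\Lambda_j^w\|^2<\infty$, neither is $\Lambda'\Lambda^w=O(1)$. Indeed, the Cauchy–Schwarz inequality applied to the tail gives $\sum_{j\le n}\|\Lambda^w_j\|=o(\sqrt n)$, so $\kappa=o(\delta)$.

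The weak common component needs more care, because the split (2) is identified only up to order $\kappa$. To see this, let $y_{jt}=\varepsilon_t+\xi_{jt}$ with $\varepsilon_t$ standard white noise. This panel satisfies (1) with $F_t=\varepsilon_t$ and $e^\chi_{jt}=0$. For $\varrho\downarrow0$, it also satisfies (1) with $F_t=\sqrt{1-\varrho^2}(1-\varrho L)^{-1}\varepsilon_t$. In the second representation, $\kappa\sim\varrho$ and $e^\chi_{jt}$ has standard deviation $\varrho$.

We therefore use a version that depends on $\chi_t$ alone. Let $\bar C_{it}$ be the projection of $\chi_{it}$ on the first $r$ population principal components of $\chi_t\in\mathbb R^n$, and let $\bar e^\chi_{it}=\chi_{it}-\bar C_{it}$. Let $\hat C_i$ be the least squares fit of $y_i$ on $\hat W$, and put $\hat e^\chi_{it}=\hat\chi_{it}-\hat C_{it}$. Write $J=(I_r,0)$, so that $F_t=Jx_t$.

**Theorem 3 (Asymptotic Normality of the Weak Common Component).** *Let A1–A4 hold, with $k$ as in Theorem 2. Set*

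$$
U^w_{it}=(z_t'\Gamma_z^{-1},-F_t')\,\Omega\,(z_t'\Gamma_z^{-1},-F_t')',\qquad
V^w_{it}=(b_i-\Lambda_iJ)\Theta(b_i-\Lambda_iJ)'.
$$

*Provided the variance is non-degenerate,*

$$
\frac{\hat e^\chi_{it}-\bar e^\chi_{it}}{\sqrt{U^w_{it}/T+V^w_{it}/n}}\Rightarrow\mathcal N(0,1).
$$

*Moreover, $\bar e^\chi_{it}-e^\chi_{it}=O_P(\kappa)$. Hence $e^\chi_{it}$ may replace $\bar e^\chi_{it}$ when $\kappa=o(\delta)$, and in particular under hypothesis 1.*

## 4 Optimality

Additional lags increase $U_{it}$. We now show that this cost belongs to the estimation problem itself.

Let $\mathcal P(\bar\kappa)$ be the class of models (1) with the following properties:

- The $\xi_{js}$ are independent standard normal and independent of $(F_s)$.
- The process $(F_s)$ is stationary Gaussian. Its spectral density, normalized to equal $I_r$ for standard white noise, lies between $I_r/2$ and $2I_r$.
- The loadings satisfy $\Gamma_\Lambda\ge I_r/2$, $\max_j\|\beta_j\|\le2\sqrt r$ and $\kappa\le\bar\kappa$.

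For an estimator $\tilde\chi$ of the common component of unit $1$, define the centered loss

$$
\mathcal L(\tilde\chi)=\sum_{s=1}^T(\tilde\chi_s-\chi_{1s})^2-\frac TnV,\qquad V=\sum_{h=0}^p\beta_{1h}\Gamma_\Lambda^{-1}\beta_{1h}'.
$$

The centering does not depend on the estimator. Let $\mathsf Q_d$ denote a chi-square variable with $d$ degrees of freedom.

**Theorem 4 (Exact Asymptotic Minimax Error).** *Let $T=O(n)$ and $4/n\le\bar\kappa\to0$. Let $k\in\{1,\dots,r+1\}$ satisfy $T\bar\kappa^{2(k-1)}\to\infty$ and, if $k\le r$, also $T\bar\kappa^{2k}\to0$. Put $d=r(kp+1)$. Then, for every $x>0$,*

$$
\inf_{\tilde\chi}\ \sup_{\mathbb P\in\mathcal P(\bar\kappa)}\mathbb P\big(\mathcal L(\tilde\chi)>x\big)\longrightarrow\mathbb P(\mathsf Q_d>x),
$$

*where the infimum is over all estimators. The estimator (7), with this $k$ and with (5) imposed for $\bar\kappa$, satisfies $\mathcal L(\hat\chi_1)\Rightarrow\mathsf Q_d$ along every sequence of models in $\mathcal P(\bar\kappa)$.*

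For $\bar\kappa\asymp1/n$ we get $k=1$, so Gersing's estimator is minimax in its own setting.

Now let $T\asymp n$ and $\bar\kappa=n^{-(1-\alpha)/2}$ with $0<\alpha<1$. This is the largest order of $\kappa$ compatible with $\|\Lambda^w\|^2=O(n^\alpha)$, and the models used in our lower bound obey that restriction. Apart from the transition points $\alpha=1-1/j$, $2\le j\le r$, the theorem applies with

$$
k=\min\Big\{r+1,\ \Big\lceil\frac1{1-\alpha}\Big\rceil\Big\}.
$$

Each transition adds $rp$ degrees of freedom. Beyond $\alpha=1-1/r$ the problem becomes no harder, even if $\bar\kappa$ decays more slowly than every power of $n$.

## 5 Conclusion

The distributed lag approach yields asymptotically normal estimates at rate $\min(\sqrt n,\sqrt T)$ for lagged loadings of any strength $o(n)$, for singular factor dynamics, and for panels of any shape. At most $(r+1)p$ lags are needed, and in Gaussian panels with white idiosyncratic noise the resulting error is asymptotically minimax. Like Gersing's, our limit theorems are stated with population variances. We have not studied the estimation of $\Omega$ and $\Theta$, or the choice of $\tau$ in finite samples.

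# Appendix

**Additional notation.** To treat pointwise and mean square errors together, put

$$
\|w\|_*=\|w\|_T+\sum_{s=1}^t2^{s-t}\|w_s\|.
$$

We write $w=O_*(\rho)$ if $\|w\|_*\le O_P(1)\rho$, and define $o_*(\rho)$ likewise. By A1 and Markov's inequality, for fixed $h$ and any deterministic matrix $Q$ with $n$ rows,

$$
L^hF=O_*(1),\qquad L^hQ'\xi=O_*(\|Q\|_F), \tag{9}
$$

where $\|\cdot\|_F$ is the Frobenius norm. In particular, $L^h\eta=O_*(1)$ and $L^h\xi=O_*(\sqrt n)$. Define

$$
A_h=\hat{\mathcal K}B_h,\qquad G=A(L)F=\sum_{h=0}^pA_hL^hF,\qquad v=\hat{\mathcal K}\xi,\qquad \hat\kappa=\|\hat{\mathcal K}\Lambda^w\|.
$$

Then $\hat W=G+v$ exactly. Likewise $\hat z^{(j)}=g^{(j)}+u^{(j)}$, where

$$
g^{(j)}=\hat{\mathcal E}^{(j)}(L)G,\qquad u^{(j)}=\hat{\mathcal E}^{(j)}(L)v.
$$

We omit the superscript when $j=m$, and often omit the argument $L$.

The estimators are unaffected by orthogonal rotations of $\hat W$ or of the bases $\hat E_j$. We use the rotations chosen in Lemmas C.1 and C.2. Identities involving inverses or selected dimensions hold on events whose probability tends to one.

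## A Proofs of Main Theorems

**Proof of Theorem 1.** By Lemma C.4,

$$
\hat a\chi_i-\hat c\hat W=\bar\theta\hat z+w,\qquad w=f-\bar\theta u-\hat cv, \tag{10}
$$

where $\bar\theta=\theta_i+o_P(1)$ and $f=O_*(\kappa_k)+o_*(\delta)$. Lemma C.1 gives $w=O_*(\delta+\kappa_k)$. Insert (10) into (7) and use $\Pi\hat z=\hat z$. This yields

$$
\hat a(L)(\hat\chi_i-\chi_i)=\zeta:=\Pi(\hat a\xi_i)+\Pi w-w. \tag{11}
$$

By Lemma C.2(ii), $\zeta=O_*(\delta+\kappa_k)$.

Let $L_0$ be the lag operator on $\{1,\dots,T\}$ with zero initial value. Its operator norm for $\|\cdot\|_*$ is at most $2$. Since $\|\hat a-1\|\le\tau$, a Neumann series shows that $\hat a(L_0)^{-1}-1$ has operator norm $O(\tau)$. Therefore

$$
\hat\chi_i-\chi_i=\zeta+O_*(\tau\|\zeta\|_*)+\Delta, \tag{12}
$$

where $\Delta$ solves $\hat a(L)\Delta_s=0$ for $s\ge1$, with $\Delta_s=-\chi_{is}$ for $s\le0$.

For $k=1$, $\Delta$ vanishes on $s\ge1$. In general, once $\sqrt m\,\tau<1$, induction gives

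$$
|\Delta_s|\le(\sqrt m\,\tau)^{\lceil s/m\rceil}\max_{-m<l\le0}|\chi_{il}|.
$$

Hence $\sum_{s\ge1}\Delta_s^2=o_P(1)$, so $\|\Delta\|_T=o_P(T^{-1/2})$. Also $\Delta_t=o_P(T^{-1/2})$, because $t\ge\log T$ and $\tau\to0$. The theorem follows from (12). ∎

**Proof of Theorem 2.** Now $\kappa_k=o(\delta)$. Since $\|\hat c\|\le\tau$, we have $\hat cv=o_*(\delta)$. Lemmas C.1(iii) and C.2(i) then turn (10) into

$$
w=-n^{-1/2}\theta_i\mathcal E(L)\eta+o_*(\delta)=-n^{-1/2}b_i(L)\eta+o_*(\delta).
$$

By Lemma C.2(ii) and (iii), $\Pi w=o_*(\delta)$ and

$$
\Pi(\hat a\xi_i)=\Pi\xi_i+O_*(\tau\delta)=\langle\xi_i,z\rangle\Gamma_z^{-1}z+o_*(\delta).
$$

Thus $\zeta=\ell+o_*(\delta)$, and (12) gives (8).

Let $\sigma^2=U_{it}/T+V_{it}/n$. Every subsequence has a further subsequence along which the bounded deterministic quantities $\Gamma_z^{-1}$, $b_i$, $\Lambda_i$, $T^{-1/2}/\delta$ and $n^{-1/2}/\delta$ converge. Along it, A4 gives

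$$
(\ell_t/\delta,\ \sigma/\delta)\Rightarrow(\ell_\infty,\sigma_\infty).
$$

Given the limit of $z_t$, the variable $\ell_\infty$ is $\mathcal N(0,\sigma_\infty^2)$. Non-degeneracy implies $\sigma_\infty>0$ almost surely. Hence $\ell_t/\sigma\Rightarrow\mathcal N(0,1)$ along the whole sequence, and the remainder in (8) is $o_P(\sigma)$. ∎

**Proof of Theorem 3.** Subtracting the expansion in Lemma B.1 from (8) gives

$$
\hat e^\chi_{it}-\bar e^\chi_{it}
=\langle\xi_i,z\rangle\Gamma_z^{-1}z_t-\langle e_i,F\rangle F_t+n^{-1/2}\{b_i(L)-\Lambda_i\}\eta_t+o_P(\delta).
$$

Since $F_t$ is a subvector of $z_t$, the preceding subsequence argument applies. The last claim is part of Lemma B.1. ∎

**Proof of Theorem 4.** *Upper bound.* Take any sequence of models in $\mathcal P(\bar\kappa)$. The spectral bounds give $\Sigma_j\ge I_r/2$. So A1 holds, $z_t$ has dimension $d$, and $b_1=\beta_1$. They also bound the sum of squared autocovariances of $F$, which gives A2(i) by Gaussianity.

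A2(ii) follows from independence, and A2(iii) from $\mathbb E\|\langle\xi,\xi\rangle-I_n\|_F^2\le2n^2/T$. The pairs $(\eta_s,\xi_{1s})$ are i.i.d. Gaussian and independent of $F$, with $\operatorname{Var}\eta_s=\Gamma_\Lambda^{-1}$ and $\mathbb E\eta_s\xi_{1s}=O(n^{-1/2})$. This gives A3(i).

For fixed $s$, the variables $\xi_l'\xi_s$ at different dates $l$ are orthogonal. Their second moment is $n$ for $l\ne s$ and $n^2+2n$ for $l=s$. Hence $\mathbb E\|\omega_s\|^2=O((nT)^{-1}+T^{-2})$, which gives A3(ii).

Since $T\delta^2=O(1)$, expansion (8) and A3(i) yield

$$
T\|\hat\chi_1-\chi_1\|_T^2=T\langle\xi_1,z\rangle\langle z,z\rangle^{-1}\langle z,\xi_1\rangle+\frac Tn\|\beta_1(L)\eta\|_T^2+o_P(1).
$$

Given $F$, the first term has exactly the law of $\mathsf Q_d$. Also $\|\beta_1(L)\eta\|_T^2=V+o_P(1)$. Thus $\mathcal L(\hat\chi_1)\Rightarrow\mathsf Q_d$.

*Lower bound, step 1: a $d$-dimensional submodel.* Let $\varrho=\bar\kappa/2$, let $\iota_1,\dots,\iota_r$ be the unit vectors of $\mathbb R^r$, and let $\varepsilon_s$ be i.i.d. $\mathcal N(0,I_r)$. Identify $\lambda\in\mathbb R^d$ with a $1\times r$ polynomial of degree at most $kp$, written as

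$$
\lambda(L)=\lambda_0(L)+\sum_{j=1}^{k-1}L^{jp}\lambda_j(L).
$$

Here $\lambda_0$ contains lags $0,\dots,p$, and each other $\lambda_j$ contains lags $1,\dots,p$. Define

$$
\Psi_\lambda(L)=I_r-\varrho L^p\sum_{j=1}^{r-1}\iota_j\iota_{j+1}'-T^{-1/2}\sum_{j=1}^{k-1}\varrho^{1-j}\iota_j\lambda_j(L).
$$

For fixed $\lambda$, the last term is $o(\varrho)$, because $\sqrt T\varrho^{k-1}\to\infty$. So $\tilde F^\lambda=\Psi_\lambda(L)^{-1}\varepsilon$ is eventually a stable autoregression, and its transfer function tends uniformly to $I_r$.

Split the units $2,\dots,n$ into $r$ groups of nearly equal sizes $n_l$. Put $\Lambda_j^0=\sqrt{n/n_l}\,\iota_l'$ for $j$ in group $l$, so that $\sum_{j\ge2}\Lambda_j^{0\prime}\Lambda_j^0=nI_r$. Consider the model

$$
\begin{aligned}
y_{1s}&=\chi_s^\lambda+\xi_{1s},\qquad \chi^\lambda=\{L^p\iota_1'+T^{-1/2}\lambda_0(L)\}\tilde F^\lambda,\\
y_{js}&=\Lambda_j^0\Psi_\lambda(L)\tilde F_s^\lambda+\xi_{js}=\Lambda_j^0\varepsilon_s+\xi_{js},\qquad j\ge2.
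\end{aligned}
$$

It has the form (1) with $F=(\operatorname{Var}\tilde F_s^\lambda)^{-1/2}\tilde F^\lambda$, where the normalizing matrix tends to $I_r$. We have $\Lambda_1\to0$ and $\Lambda_j=\Lambda_j^0(I_r+o(1))$ uniformly in $j\ge2$. The first row of $\Lambda^w$ has norm $1+o(1)$, and the remaining block has norm at most $(1+o(1))\sqrt n\varrho$. Hence $\Gamma_\Lambda\to I_r$, $V\to1$, $\max_j\|\beta_j\|\to\sqrt r$, and

$$
\kappa\le(1+o(1))(\varrho+1/n)\le(3/4+o(1))\bar\kappa.
$$

So the model eventually lies in $\mathcal P(\bar\kappa)$.

Put $\vartheta(L)=L^p\iota_1'\Psi_0(L)^{-1}=\sum_{j=1}^r\varrho^{j-1}L^{jp}\iota_j'$. Then

$$
\chi^0=\vartheta(L)\Psi_\lambda(L)\tilde F^\lambda=\Big\{L^p\iota_1'-T^{-1/2}\sum_{j=1}^{k-1}L^{jp}\lambda_j(L)\Big\}\tilde F^\lambda.
$$

Thus $\chi^\lambda-\chi^0=T^{-1/2}\lambda(L)\tilde F^\lambda$ exactly. Let $X$ be the $T\times d$ matrix with rows $T^{-1/2}(\varepsilon_s',\dots,\varepsilon_{s-m}')$. In the Euclidean norm of $\mathbb R^T$,

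$$
\chi^\lambda-\chi^0=X\lambda+o_P(1),\qquad\text{and}\qquad X'X=I_d+o_P(1). \tag{13}
$$

*Step 2: splitting the loss.* Define $\bar X$ like $X$, with $\varepsilon_s$ replaced by the observable $n^{-1}\sum_{j\ge2}\Lambda_j^{0\prime}y_{js}$. Then $\|\bar X-X\|=O_P(n^{-1/2})$. Let $\bar\Pi$ project on the columns of $\bar X$. For any estimator $\tilde\chi$, set

$$
\tilde\lambda=(\bar X'\bar X)^{-1/2}\bar X'(\tilde\chi-\chi^0).
$$

By (13),

$$
\|\bar\Pi(\tilde\chi-\chi^\lambda)\|=\|\tilde\lambda-\lambda\|+o_P(1). \tag{14}
$$

For the complement, fix $\lambda$. Given the data, $(\chi_s^\lambda)_{1\le s\le T}$ is Gaussian. Its conditional covariance can only decrease if we condition on $y_s$ for all $s\in\mathbb Z$.

Conditioning on the units $j\ge2$ leaves a white error in $\varepsilon$ with covariance $I_r/(n+1)$. The transfer function from $\varepsilon$ to $\chi^\lambda$ has norm tending uniformly to one. So the error in $\chi^\lambda$ has spectral density $\varphi=(1+o(1))/n$, uniformly in the frequency. Conditioning also on unit $1$ changes this density to $\varphi/(1+\varphi)$. The conditional covariance is therefore at least $(1-o(1))I_T/n$.

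Both $\tilde\chi$ and $\bar\Pi$ are functions of the data, and a non-central chi-square variable stochastically dominates a central one. Hence $\|(I_T-\bar\Pi)(\tilde\chi-\chi^\lambda)\|^2$ stochastically dominates $(1-o(1))\mathsf Q_{T-d}/n$, which is $T/n+o_P(1)$. With (14) and $V\to1$, this shows that for every $x'>x$,

$$
\mathbb P_\lambda(\mathcal L(\tilde\chi)>x)\ge\mathbb P_\lambda(\|\tilde\lambda-\lambda\|^2>x')-o(1). \tag{15}
$$

*Step 3: local asymptotic normality.* Enlarge the experiment by revealing the whole path of $\varepsilon$, so that $\tilde\lambda$ is a statistic. Only the conditional law of unit $1$ depends on $\lambda$. By (13), under $\mathbb P_0$,

$$
\log\frac{d\mathbb P_\lambda}{d\mathbb P_0}=\lambda'Z-\frac{\|\lambda\|^2}2+o_P(1),\qquad Z=X'(\xi_{11},\dots,\xi_{1T})'\Rightarrow\mathcal N(0,I_d).
$$

The $m$ presample observations contribute only to the remainder. Under such an expansion, the Hájek–Le Cam minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that every sequence of statistics satisfies

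$$
\sup_{I\subset\mathbb R^d\text{ finite}}\ \liminf\ \max_{\lambda\in I}\mathbb P_\lambda(\|\tilde\lambda-\lambda\|^2>x')\ge\mathbb P(\mathsf Q_d>x').
$$

Combine this with (15) and let $x'\downarrow x$. ∎

**Proof of Proposition 1.** A1 and A2 hold as in the preceding proof, and $\delta=o(\kappa)$. Here $\|\Lambda^w\|^2/n=o(\kappa)$. So equation (17) below, with $Q=\Lambda^w$, gives $A_1=\kappa(1+o_P(1))$. Since $F=A_0^{-1}(\hat W-A_1LF-v)$,

$$
\chi_1=A_0^{-1}(1+L)\hat W+w,\qquad w=-\kappa(LF+L^2F)+o_*(\kappa).
$$

By Lemma C.2, $\Pi\xi_1=O_*(\delta)$, $\Pi LF=LF+o_*(1)$ and $\Pi L^2F=o_*(1)$. Hence

$$
\hat\chi_1-\chi_1=\Pi\xi_1+\Pi w-w=\kappa L^2F+o_*(\kappa).\qquad∎
$$

## B Expansion of the Static Common Component

**Lemma B.1.** *Under A1–A3, $\bar C_{it}-C_{it}=O_P(\kappa)$ and*

$$
\hat C_i-\bar C_i=\langle e_i,F\rangle F+n^{-1/2}\Lambda_i\eta+o_*(\delta).
$$

**Proof.** The matrix $\operatorname{Var}\chi_s=B\Gamma_xB'$ has $r$ eigenvalues of order $n$, and the rest are $o(n)$. Let $\bar M$ and $\bar P$ contain its leading eigenvalues and eigenvectors. Put $\bar{\mathcal K}=\bar M^{-1/2}\bar P$, $\bar F=\bar{\mathcal K}\chi$ and $\bar\Lambda=\mathbb E\chi_s\bar F_s'$.

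The identity $\bar{\mathcal K}=\bar M^{-1}\mathbb E[\bar F_sx_s']B'$ and the bound $\|B'\Lambda^w\|=O(n\kappa)$ give $\bar{\mathcal K}\Lambda^w=O(\kappa)$. As $\operatorname{Var}\bar F_s=I_r$, an orthogonal rotation achieves $\bar{\mathcal K}B=J+O(\kappa)$. Thus $\bar\Lambda_j=\Lambda_j+O(\kappa)$ uniformly in $j$. Since $\bar C=\bar\Lambda\bar F=\bar P'\bar P\chi$, the first claim follows.

Put $\bar B=(I_n-\bar P'\bar P)B=B-\bar\Lambda\bar{\mathcal K}B$. Its rows are $\beta_j-\Lambda_jJ+O(\kappa)$, and

$$
\|\bar B\|=o(\sqrt n),\qquad B'\bar B=\bar B'\bar B,\qquad \mathbb E[\bar F_sx_s']\bar B'=0.
$$

Write $\hat W=\bar H\bar F+\hat{\mathcal K}\bar Bx+v$, where $\bar H=\hat{\mathcal K}\bar\Lambda=I_r+o_P(1)$. Insert this into (17) with $Q=\bar B$. The three properties of $\bar B$, A2(i) and Lemma C.1 give

$$
\|\hat{\mathcal K}\bar B\|\le o_P(1)\big(T^{-1/2}+\|\hat{\mathcal K}\bar B\|+\delta\big)+o_P(n^{-1/2}).
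$$

Hence $\hat{\mathcal K}\bar B=o_P(\delta)$ and $\hat W=\bar H\bar F+n^{-1/2}\eta+o_*(\delta)$. Consequently

$$
\bar C_i=\bar\Lambda_i\bar H^{-1}\hat W-n^{-1/2}\Lambda_i\eta+o_*(\delta).
$$

Regress $y_i=\bar C_i+\bar B_ix+\xi_i$ on $\hat W$. Using $\langle\hat W,\hat W\rangle=I_r$ and A3(i), we obtain

$$
\hat C_i-\bar C_i=\langle\bar B_ix+\xi_i,\bar F\rangle\bar H'\hat W+n^{-1/2}\Lambda_i\eta+o_*(\delta).
$$

By A2, $\langle\xi_i,\bar F\rangle=\langle\xi_i,F\rangle+o_P(T^{-1/2})$ and

$$
\langle\bar B_ix,\bar F\rangle=\bar B_i(\langle x,x\rangle-\Gamma_x)(\bar{\mathcal K}B)'=\langle e_i^\chi,F\rangle+o_P(T^{-1/2}).
$$

Both are $O_P(T^{-1/2})$, and $\bar H'\hat W=F+o_*(1)$. ∎

## C Auxiliary Lemmas

A1 and A2 are assumed throughout this section.

**Lemma C.1 (Principal Components).** *After an orthogonal rotation of $\hat W$, the following hold for $0\le h\le m$:*

- *(i) $L^hv=O_*(\delta)$;*
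- *(ii) $\hat\kappa=O_P(\kappa)+o_P(\delta)$ and $A_0=I_r+O_P(\kappa+\delta)$;*
- *(iii) under A3(ii), $L^hv=n^{-1/2}L^h\eta+o_*(\delta)$.*

**Proof.** We have $\|B_0-\Lambda\|=O(\|\Lambda^w\|)$. So $B_0'B_0/n=\Gamma_\Lambda+o(1)$ and $\|B'\Lambda^w\|=O(n\kappa)$.

By A1(iv) and A2(iii), the matrices $(y_1,\dots,y_T)/\sqrt{nT}$ and $B_0(F_1,\dots,F_T)/\sqrt{nT}$, whose columns are indexed by time, differ by $o_P(1)$ in spectral norm. Weyl's inequality shows that $D=\hat M/n$ and $D^{-1}$ are $O_P(1)$. Thus $\|\hat{\mathcal K}\|=O_P(n^{-1/2})$ and $\hat{\mathcal K}B=O_P(1)$.

The eigenvector equation reads

$$
D\hat{\mathcal K}=n^{-1}\langle\hat W,x\rangle B'+n^{-1}\langle\hat W,\xi\rangle. \tag{16}
$$

Let $Q$ be deterministic with a fixed number of columns. Since $\|\hat W\|_T^2=r$, the Cauchy–Schwarz inequality and (9) give

$$
D\hat{\mathcal K}Q=n^{-1}\langle\hat W,x\rangle B'Q+O_P(\|Q\|/n). \tag{17}
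$$

Multiplying (16) by $\xi_s$ instead gives

$$
Dv_s=n^{-1}\langle\hat W,x\rangle B'\xi_s+\hat{\mathcal K}B\,\omega_s+n^{-1}\langle v,\xi\rangle\xi_s. \tag{18}
$$

At each lag $h\le m$, the first term of (18) is $O_*(n^{-1/2})$. The second is $O_*(T^{-1/2})$, because A2(ii) gives $\|\langle x,\xi\rangle\|=O_P(\sqrt{n/T})$. The third is $o_*(\|v\|_T)$, because $\|\langle v,\xi\rangle\|\le\|v\|_T\|\langle\xi,\xi\rangle\|^{1/2}$. Taking $h=0$ and absorbing the third term yields $\|v\|_T=O_P(\delta)$. Part (i) follows.

Equation (17) with $Q=\Lambda^w$ gives the bound on $\hat\kappa$. Then $I_r=\langle\hat W,\hat W\rangle=A_0A_0'+O_P(\kappa+\delta)$. The polar decomposition provides an orthogonal matrix $R$ with $RA_0=I_r+O_P(\kappa+\delta)$. Replace $\hat{\mathcal K}$ by $R\hat{\mathcal K}$ and $D$ by $RDR'$. This preserves (16)–(18) and proves (ii).

Now $\langle\hat W,x\rangle=\mathbb EF_sx_s'+o_P(1)$, and $\mathbb E[F_sx_s']B'=\Lambda'$. So (17) with $Q=B_0$ gives $D=\Gamma_\Lambda+o_P(1)$. At each lag, the first term of (18) is $n^{-1}\Lambda'\xi+o_*(\delta)$. The second is $o_*(\delta)$ by A3(ii), and so is the third by (i). This proves (iii). ∎

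**Lemma C.2 (Selected Regressors).**

- *(i) $\Gamma_z^{-1}=O(1)$. With probability tending to one, $\hat E_j$ has as many columns as $E_j$ for all $j\le m$. The bases can be chosen so that $\hat E_j=E_j+O_P(\kappa+\delta)$ and $\hat z=z+O_*(\kappa+\delta)$.*
- *(ii) Uniformly over scalar series $w$, $\|\Pi w\|_*\le O_P(1)\|\langle w,\hat z\rangle\|\le O_P(1)\|w\|_T$. For $h\le m$, $\langle L^h\xi_i,\hat z\rangle=O_P(\delta)$.*
- *(iii) Under A3, $\langle\xi_i,\hat z\rangle=\langle\xi_i,z\rangle+o_P(\delta)$, and $\langle L^h\eta,\hat z\rangle=o_P(1)$ for $h\le m$.*

**Proof.** Block elimination gives $\det\Gamma_z=\prod_j\det(E_j'\Sigma_jE_j)$, which is bounded away from zero. Also $\|\Gamma_z\|\le m+1$. Hence $\Gamma_z^{-1}$ is bounded.

By Lemma C.1, $L^j\hat W=L^jF+O_*(\kappa+\delta)$. Suppose the claims in (i) hold up to lag $j-1$. Then A2(i) gives $\hat\Sigma_j=\Sigma_j+O_P(\kappa+\delta)$. By Weyl's inequality, A1(i) and (5), exactly $\operatorname{rank}\Sigma_j$ eigenvalues exceed $\tau$, with probability tending to one.

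The non-zero eigenvalues of $\Sigma_j$ are separated from zero by $c_0$. The Davis–Kahan theorem (Yu et al., 2015, Theorem 2) therefore provides a basis with

$$
\|\hat E_j-E_j\|\le2^{3/2}\sqrt r\,\|\hat\Sigma_j-\Sigma_j\|/c_0.
$$

This completes the induction.

It follows that $\langle\hat z,\hat z\rangle=\Gamma_z+o_P(1)$, which gives the first claim in (ii). For the second, $\langle L^h\xi_i,g\rangle=O_P(T^{-1/2})$ by A2(ii), and $\langle L^h\xi_i,u\rangle=O_P(\delta)$ by Cauchy–Schwarz.

For (iii), $g-z$ is a combination of finitely many lags of $F$ with coefficients $o_P(1)$. So $\langle\xi_i,g-z\rangle=o_P(T^{-1/2})$. Lemma C.1(iii) and A3(i) give $\langle\xi_i,u\rangle=o_P(\delta)$. The last claim follows from (i) and A3(i). ∎

By part (i) and (4), any series $\psi(L)F$ with $\deg\psi\le j\le m$ can be written as $\phi z^{(j)}$ with $\|\phi\|=O(\|\psi\|)$. The map $\psi\mapsto\phi$ is linear and deterministic, so this also applies to random coefficients.

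**Lemma C.3 (Substitution).** *For $j\le m$, there is a square matrix $H_j=I+o_P(1)$ with $\hat{\mathcal E}^{(j)}(L)A_0F=H_jz^{(j)}$. Moreover,*

$$
z^{(j)}=H_j^{-1}g^{(j)}+\Phi_j(L)F,\qquad \deg\Phi_j\le j+p,\qquad \|\Phi_j\|=O_P(\hat\kappa). \tag{19}
$$

**Proof.** The polynomial $\hat{\mathcal E}^{(j)}(L)A_0-\mathcal E^{(j)}(L)$ has degree at most $j$ and coefficients $o_P(1)$. The preceding remark yields $H_j$. Now take $\Phi_j=-H_j^{-1}\hat{\mathcal E}^{(j)}(L)\{A(L)-A_0\}$. ∎

**Lemma C.4 (Prefilter).** *For any solution of (6), there are $\bar\theta=\theta_i+o_P(1)$ and $f=O_*(\kappa_k)+o_*(\delta)$ such that*

$$
\hat a\chi_i-\hat cG=\bar\theta g+f.
$$

**Proof.** For $(a,c)$ feasible in (6) and a row vector $\theta$, put

$$
\mathcal R(a,c,\theta)=a\chi_i-cG-\theta g^{(m-p)}.
$$

Each term involves at most $m$ lags of $F$. So $\mathcal R$ is a linear combination of the entries of $z$. Let $\rho=\hat\kappa^{k-1}$ for $k\le r$, and $\rho=0$ for $k=r+1$.

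*Step 1: a good feasible point.* We find a feasible $(a^*,c^*)$ and $\theta^*=O_P(1)$ with $\|\mathcal R(a^*,c^*,\theta^*)\|_T=O_P(\rho)$. Write $\chi_i=\theta_i^{(p)}z^{(p)}$.

For $k\le r$, take $(a^*,c^*)=(1,0)$. If $k=1$, take $\theta^*=0$. Otherwise, apply (19) to $\chi_i$ with $j=p$, and then to the successive remainders with $j=2p,\dots,(k-1)p$. Each application adds at most $p$ lags to the remainder and multiplies the bound on its coefficients by $O_P(\hat\kappa)$. This gives the claim.

For $k=r+1$, put $\bar A(L)=A(L)A_0^{-1}$. Then $\bar A(0)=I_r$, $\|\bar A-I_r\|=O_P(\hat\kappa)$, and

$$
\det\bar A(L)\,A_0F=\operatorname{adj}\bar A(L)\,G.
$$

By Lemma C.3, $\chi_i=\theta_i^{(p)}H_p^{-1}\hat{\mathcal E}^{(p)}(L)A_0F$. Define

$$
a^*=\det\bar A,\qquad c^*=\theta_i^{(p)}H_p^{-1}\hat{\mathcal E}^{(p)}(L)\{\operatorname{adj}\bar A(L)-I_r\}.
$$

Then $a^*\chi_i-c^*G=\theta_i^{(p)}H_p^{-1}g^{(p)}$. Since $p\le m-p$, we get $\mathcal R=0$ for some $\theta^*=O_P(1)$. Both polynomials have degree at most $rp=m-p$, and $a^*(0)=1$. Finally, $\|a^*-1\|+\|c^*\|=O_P(\hat\kappa)=o_P(\tau)$, so the pair is feasible with probability tending to one.

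*Step 2: the minimizer has a small residual.* The objective in (6) equals

$$
\min_\theta\big\|\Pi\{ay_i-c\hat W-\theta\hat z^{(m-p)}\}\big\|_T.
$$

At $(\hat a,\hat c)$, the minimum is attained by the least squares coefficient $\hat\theta$ of $\hat ay_i-\hat c\hat W$ on $\hat z^{(m-p)}$, which is $O_P(1)$. The expression in braces equals

$$
\mathcal R(a,c,\theta)+a\xi_i-cv-\theta u^{(m-p)}.
$$

By Lemmas C.1(i) and C.2(ii), the projection of the last three terms has norm $O_P(\delta)(1+\|\theta\|)$, uniformly over feasible $(a,c)$. Put $\hat{\mathcal R}=\mathcal R(\hat a,\hat c,\hat\theta)$. Comparison with the point from Step 1 gives

$$
\|\Pi\hat{\mathcal R}\|_T=O_P(\delta+\rho).
$$

Write $\hat{\mathcal R}=\phi z$. Then $\phi\langle z,\hat z\rangle=\langle\Pi\hat{\mathcal R},\hat z\rangle$, and $\langle z,\hat z\rangle=\Gamma_z+o_P(1)$. Hence $\|\phi\|=O_P(\delta+\rho)$.

*Step 3: one more substitution.* By (19) with $j=m$,

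$$
\hat a\chi_i-\hat cG=\hat\theta g^{(m-p)}+\phi H_m^{-1}g+\phi\Phi_m(L)F.
$$

Write the first two terms as $\bar\theta g$ and the last as $f$. Then $\bar\theta=O_P(1)$, and Lemma C.1(ii) gives

$$
f=O_*\big(\hat\kappa(\delta+\rho)\big)=O_*(\kappa_k)+o_*(\delta).
$$

Finally, $\hat a\chi_i-\hat cG=\theta_iz+o_*(1)$ and $g=z+o_*(1)$. Thus $\|(\bar\theta-\theta_i)z\|_T=o_P(1)$. Since $\Gamma_z^{-1}$ is bounded, $\bar\theta=\theta_i+o_P(1)$. ∎
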